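\documentclass{article}

\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}

\title{Rearranged copula estimators are stochastically smallest\\ under independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rearranged copula estimator sorts its own noise, so under independence it has a positive bias which dominates its fluctuations. We ask whether dependence can make the estimator smaller than pure noise does. If the estimator uses blocks of equal size, it cannot: in finite samples and without any regularity assumption, each non-degenerate section of the estimator is stochastically smallest under independence, and under no other copula. In particular, independence is the unique minimiser of the mean of the rearranged Spearman's $\rho$. We compute the minimum and show that, uniformly over all copulas, the estimator falls below it by at most $O_\P(n^{-1/2})$. For four observations our inequality is that of Bergsma and Dassios. For two blocks it shows that Blomqvist's two-sided test is strictly unbiased against every dependent copula. The proof rests on a new convexity property of contingency tables which are cut at sample quantiles. We also show that equal block sizes are necessary, and that the ordering can fail for two sections jointly.
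\end{abstract}

\section{Introduction}

Sorting the values of an estimator is a standard way of making it monotone \citep{CFG09,AF19}. \cite{SDS24} used the same operation to measure dependence. They sort the conditional distribution functions $\partial_1C(u,v)$ of a copula $C$ in the variable $u$, integrate the result to a copula $C^\uparrow$, and evaluate a classical measure $\mu$ at $C^\uparrow$. For Spearman's $\rho$, Kendall's $\tau$ and many other choices, $R_\mu(C)=\mu(C^\uparrow)$ is non-negative and vanishes only at the independence copula $\Pi(u,v)=uv$. To estimate it, one divides a sample of size $n$ into $N$ blocks according to the ranks of the first coordinate, and sorts the empirical distribution functions of the blocks.

The existing theory for these estimators concerns large samples. Consistency is due to \cite{SDS24}, and \cite{AW26} obtained rates of convergence for estimators of this kind. \cite{DKV26} found the limit distribution under independence, where the function to be sorted is flat and the estimator sorts nothing but noise. They showed in particular that, for slowly growing $N$, the estimator of $R_\rho$ has Gaussian fluctuations of order $n^{-1/2}$ around the much larger value
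\begin{equation}\label{eq:centre}
\frac{3\sqrt{\pi}}{4}\sqrt{\frac Nn}.
\end{equation}

This raises a question which, to our knowledge, has not been asked. The population quantity is smallest under independence, but the estimator is then far above zero. \emph{Is the estimator also smallest under independence, or can some form of dependence push it below the level \eqref{eq:centre}?} There is a reason to expect the second answer. Dependence which averages out within each block contributes no signal, and it reduces the conditional variance of $Y$ given $X$. For instance, let $Y=NX \bmod 1$. If the values of $X$ were equally spaced, all blocks would contain the same values of $Y$, and there would be no noise left to sort. The first answer can therefore hold only if the randomness of the $X$-sample makes up for this loss, for every copula.

Two groups of earlier results bear on the question. For a histogram with fixed cells the counts are multinomial, and equal cell probabilities make the sorted counts as even as possible \citep{Rin73,CS75}. \cite{CS87} proved a corresponding result for independent observations from log-concave exponential families. These theorems do not apply to copula estimators, whose cells are cut at sample quantiles in both coordinates. For rank statistics, the closest result is the inequality $\tau^*\ge0$ for the sign covariance of \cite{BD14}, which goes back to \cite{Yan70}. It has recently been studied for laws with atoms \citep{GH26,BD26}, and further inequalities of the same type were found by \cite{Chan20} and \cite{CDN24}. All of these concern the ranks of at most four observations.

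We show that the first answer is correct whenever the blocks have equal size. For each $v$, the random function $t\mapsto\widehat{C^\uparrow}(t,v)$ is stochastically smallest under $\Pi$. Unless this function is deterministic, no other copula gives it the same law. The result holds for any number of blocks of any common size, and for all copulas, including singular ones. Its smallest case, $n=4$ and $N=2$, is the inequality $\tau^*\ge0$. It follows that \eqref{eq:centre} is a lower bound for the rearranged Spearman's $\rho$ under every copula, up to the parametric rate. We also obtain the strict unbiasedness of the quadrant test of \cite{Blo50} for even $n$.

The main new ingredient is a property of contingency tables cut at sample quantiles. Under any copula, the likelihood ratio of such a table with respect to independence is convex along every $2\times2$ move. We prove this by writing its second differences as averages of sign covariances of auxiliary distributions, so the four-point inequality is an input to our proof. The passage from convexity to stochastic ordering follows the approach of \cite{CS87}.

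Section~\ref{sec:prelim} collects notation and the known results that we use. The results are stated in Section~\ref{sec:results}, and the two main theorems are proved in Section~\ref{sec:proofs}. Appendix~\ref{sec:app} contains three lemmas needed there, together with the remaining proofs.

\section{Monotone rearrangements and majorization}\label{sec:prelim}

The decreasing rearrangement of a bounded measurable function $f$ on $[0,1]$ is $\mathcal Rf(t)=\inf\{y:\lambda(f>y)\le t\}$, where $\lambda$ is Lebesgue measure. Suppose that $f$ takes the values $a_1,\dots,a_N$ on $N$ consecutive intervals of equal length. Then $\mathcal Rf$ takes the sorted values $a_{[1]}\ge\dots\ge a_{[N]}$, and its integral is described by their partial sums.

For integer vectors $a,b$ with the same total, $b$ \emph{majorizes} $a$ if $\sum_{i\le r}a_{[i]}\le\sum_{i\le r}b_{[i]}$ for all $r$. A function $\phi$ is \emph{Schur-convex} if $\phi(a)\le\phi(b)$ whenever $b$ majorizes $a$. Such functions are symmetric, and every symmetric convex function is Schur-convex. We use the following three results.

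\begin{itemize}
\item[(F1)] An integer vector $b$ majorizes an integer vector $a$ if and only if a permutation of $b$ can be reached from $a$ by finitely many steps $c\mapsto c+e_i-e_j$ with $i\neq j$ and $c_i\ge c_j$ \citep[Muirhead's lemma; see][Section 5.D]{MOA11}.

\item[(F2)] Let $A$ and $B$ be random elements of a finite partially ordered set. If $\E\phi(A)\le\E\phi(B)$ for all increasing $\phi$, then $A$ and $B$ can be coupled so that $A\le B$ \citep{Str65}.

\item[(F3)] Take four independent copies of a pair $(X,Y)$ with continuous marginals. Split the indices $\{1,2,3,4\}$ into those of the two smallest and those of the two largest $X$-values, and do the same for $Y$. Put
\[
\tau^*(X,Y)=\P(\text{the two unordered partitions coincide})-\tfrac13 .
\]
Then $\tau^*(X,Y)\ge0$, with equality if and only if $X$ and $Y$ are independent. See \cite{Yan70} and \cite{BD14}; in this form, and for arbitrary copulas, it is Theorem 6 of \cite{Chan20}.
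\end{itemize}

\section{Rearranged copula estimators in finite samples}\label{sec:results}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d.\ with continuous marginals and copula $C$. We write $\P_C$ and $\E_C$ for probabilities and expectations of rank statistics. Let $C_n(u,v)$ be the fraction of observations with $X$-rank at most $\lceil nu\rceil$ and $Y$-rank at most $\lceil nv\rceil$. The first estimator studied by \cite{DKV26} is
\[
\widehat{C^\uparrow}(t,v)=\int_0^t\mathcal R\big[\widehat{\partial_1C}(\cdot,v)\big](u)\,\mathrm du,
\]
where $\widehat{\partial_1C}(u,v)=N\{C_n(i/N,v)-C_n((i-1)/N,v)\}$ for $(i-1)/N\le u<i/N$. We call $\widehat{C^\uparrow}(\cdot,v)$ the \emph{section} at $v$.

Unless stated otherwise, $n=mN$ with integers $m,N\ge2$. Block $i$ consists of the observations with $X$-ranks $(i-1)m+1,\dots,im$. Let $A_i(k)$ be the number of observations in block $i$ whose $Y$-rank is at most $k$. The vector $A(k)$ takes values in
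\[
\Ac_k=\big\{a\in\{0,\dots,m\}^N: a_1+\dots+a_N=k\big\},
\]
and under independence it has the multivariate hypergeometric law
\begin{equation}\label{eq:hyper}
\pi_k(a)=\binom nk^{-1}\prod_{i=1}^N\binom m{a_i}.
\end{equation}
The section at $v$ is the linear interpolation of the values
\begin{equation}\label{eq:section}
\widehat{C^\uparrow}\Big(\frac rN,v\Big)=\frac1n\sum_{i=1}^rA_{[i]}(k),\qquad r=0,\dots,N,\quad k=\lceil nv\rceil .
\end{equation}
Hence the increasing functionals of a section are exactly the Schur-convex functions of $A(k)$. For $k\in\{0,1,n-1,n\}$ the section is deterministic.

\subsection{Stochastic minimality under independence}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $n=mN$ with $m,N\ge2$, let $2\le k\le n-2$, and let $\phi:\Ac_k\to\R$ be Schur-convex and not constant. Then every copula $C$ satisfies
\begin{equation}\label{eq:main}
\E_C\,\phi(A(k))\ \ge\ \E_\Pi\,\phi(A(k)),
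\end{equation}
with equality if and only if $C=\Pi$. Consequently, for every $C$ and every $v\in[0,1]$, a sample from $C$ and a sample from $\Pi$ can be coupled so that the corresponding estimators satisfy
\[
\widehat{C^\uparrow}(t,v)\ \ge\ \widehat{\Pi^\uparrow}(t,v)\qquad\text{for all }t\in[0,1].
\]
\end{theorem}

A single section of $C^\uparrow$ does not characterise independence. By Theorem~\ref{thm:main}, the law of a single section of its estimator does. For example, \eqref{eq:main} is strict even if $C$ agrees with $\Pi$ outside a small square far from the line $v=k/n$.

Theorem~\ref{thm:main} is derived from a statement about general tables. Divide the $X$-ranks into consecutive groups of fixed sizes $m_1,\dots,m_p$, and the $Y$-ranks into consecutive groups of fixed sizes $k_1,\dots,k_q$. Here $n$ and the sizes are arbitrary. Let $T_{ij}$ count the observations in $X$-group $i$ and $Y$-group $j$. For a table $a$ with these margins put
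\[
\Lambda_C(a)=\frac{\P_C(T=a)}{\P_\Pi(T=a)} .
\]
A \emph{$2\times2$ move} is a matrix $d=e_{ij}+e_{i'j'}-e_{ij'}-e_{i'j}$ with $i<i'$ and $j<j'$, where the $e_{ij}$ are the matrix units.

\begin{theorem}\label{thm:convex}
For every copula $C$, every $2\times2$ move $d$ and every table $a$ such that $a+d$ and $a-d$ have non-negative entries,
\[
\Lambda_C(a+d)-2\Lambda_C(a)+\Lambda_C(a-d)\ \ge\ 0 .
\]
\end{theorem}

If the cells are cut at fixed points and one conditions on the margins, the likelihood ratio is an exponential function of the table, and convexity is immediate. Cutting at sample quantiles destroys the exponential form. Theorem~\ref{thm:convex} says that convexity survives.

The critical function of a test which rejects for large values of a Schur-convex statistic is itself Schur-convex. Theorem~\ref{thm:main} therefore has the following consequence.

\begin{corollary}\label{cor:test}
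Let $k$ and $\phi$ be as in Theorem~\ref{thm:main}, and let $\alpha\in(0,1)$. Consider the test which rejects independence for large values of $\phi(A(k))$, randomised at the critical value if necessary so that it has size $\alpha$. Its power is strictly larger than $\alpha$ at every copula $C\ne\Pi$.
\end{corollary}

\begin{example}
Let $N=2$, $k=m$ and $\phi(a)=|a_1-a_2|$. This gives the two-sided quadrant test of \cite{Blo50}. It is thus strictly unbiased for every even $n\ge4$, also against dependent copulas with $C(1/2,1/2)=1/4$.

Next take $\phi(a)=\one\{|a_1-a_2|=m\}$. The probability that the rank permutation maps $\{1,\dots,m\}$ onto itself or onto its complement is then at least $2/\binom{2m}m$, with equality only for $\Pi$. In the terminology of \cite{Chan20}, these permutations form a $\Sigma$-forcing set for every $m\ge2$. The case $m=2$ is (F3).
\end{example}

\subsection{Estimators of rearranged dependence measures}

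Integrating \eqref{eq:main} over $v$ shows that $\Pi$ minimises the mean of every statistic of the form $\int_0^1\phi_v(A(\lceil nv\rceil))\,\mathrm dv$ with Schur-convex $\phi_v$. This covers Spearman's $\rho$, Gini's $\gamma$ and the $p$th power of the $L^p$ Schweizer--Wolff measure, each evaluated at $\widehat{C^\uparrow}$. It also covers $\iint|\widehat{\partial_1C}(u,v)-v|^p\,\mathrm du\,\mathrm dv$ for $p\ge1$. Up to constants, this is the plug-in estimator of the measure of \cite{Tru11} if $p=1$, and of the measure of \cite{DSS13} and \cite{Cha21} if $p=2$.

For more precise statements we use the checkerboard estimator $\widehat{C^{\#\uparrow}}$ of \cite{DKV26} with bandwidths $N_1=N$ and $N_2=n$. It is the rearrangement of the bilinear interpolation of $C_n$ on the grid $\{(r/N,k/n)\}$, and it is a copula by Theorem 2.3 of \cite{SDS24}. The integer vectors $A(k)$ and $A(k+1)$ differ by a unit vector, so one permutation sorts both. Hence $\widehat{C^{\#\uparrow}}$ is the bilinear interpolation of the values \eqref{eq:section} on this grid. We write
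\[
\hat R^\#_\mu=\mu\big(\widehat{C^{\#\uparrow}}\big),\qquad \overline C_{m,N}=\E_\Pi\widehat{C^{\#\uparrow}},
\]
and recall that $\rho(C)=12\iint C(t,v)\,\mathrm dt\,\mathrm dv-3$.

\begin{corollary}\label{cor:rho}
Let $n=mN$ with $m,N\ge2$, and put
\[
b_{m,N}=\frac32\Big(1-\frac1N\Big)\Big(1+\frac1n\Big)\frac{4^m}{(2m+1)\binom{2m}m}.
\]
The following statements hold for every copula $C$ and every $x>0$.
\begin{itemize}
\item[(i)] $\E_C\hat R^\#_\rho\ge b_{m,N}$, with equality if and only if $C=\Pi$.
\item[(ii)] $\P_C\big(\hat R^\#_\rho\le b_{m,N}-x\big)\le\exp(-nx^2/36)$.
\item[(iii)] $\E_C\widehat{C^{\#\uparrow}}\ge\overline C_{m,N}$ on $[0,1]^2$, and
\[
\P_C\Big(\sup_{[0,1]^2}\big(\overline C_{m,N}-\widehat{C^{\#\uparrow}}\big)\ge x\Big)\le nN\exp(-4nx^2).
\]
\end{itemize}
\end{corollary}

\begin{example}
For $m=N=2$, the estimator $\hat R^\#_\rho$ equals $3/4$ if the two partitions in (F3) coincide and $3/8$ otherwise. Thus $\E_C\hat R^\#_\rho=\frac12+\frac38\tau^*$, and (i) is the Bergsma--Dassios inequality.

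At the other end of the range, Stirling's formula gives
\[
b_{m,N}=\frac{3\sqrt\pi}4\sqrt{\frac Nn}\,\Big\{1+O\Big(\frac1N+\frac1m\Big)\Big\}.
\]
If $N\to\infty$ and $N=o(n^{2/3})$, this differs from \eqref{eq:centre} by $o(n^{-1/2})$. Part (ii) then yields
\[
\limsup_{n\to\infty}\ \sup_C\ \P_C\bigg(\sqrt n\Big(\hat R^\#_\rho-\frac{3\sqrt\pi}4\sqrt{\frac Nn}\Big)\le-x\bigg)\le e^{-x^2/36}.
\]
The centering found by \cite{DKV26} for a flat target is therefore a lower bound under all copulas, with the same order of precision as in their limit theorem.
\end{example}

Kendall's $\tau$ is not an integral of functionals of single sections, and we do not know whether $\Pi$ always minimises $\E_C\hat R^\#_\tau$. However, $\tau(C_1)-\tau(C_2)=4\int(C_1-C_2)\,\mathrm d(C_1+C_2)$ for any two copulas. Part (iii) therefore gives $\hat R^\#_\tau\ge\tau(\overline C_{m,N})-O_\P(\sqrt{\log n/n})$, uniformly in $C$.

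Our last result shows that neither of the two restrictions in Theorem~\ref{thm:main}, equal blocks and a single section, can be dropped.

\begin{theorem}\label{thm:sharp}
\begin{itemize}
\item[(a)] Let $2\le N<n$, and suppose that $N$ does not divide $n$. Then there is a copula $C$ with a polynomial density such that $\E_C\widehat{C^\uparrow}(1/N,2/n)<\E_\Pi\widehat{C^\uparrow}(1/N,2/n)$.
\item[(b)] Let $n=6$ and $N=2$. The event $\{\hat R^\#_\rho\ge7/12\}$ is determined by the sections at $v=1/3$ and $v=2/3$ and is increasing in both. There is a copula $C$ with a smooth density such that
\[
\P_C\big(\hat R^\#_\rho\ge7/12\big)<\P_\Pi\big(\hat R^\#_\rho\ge7/12\big)=1/5 .
\]
\end{itemize}
\end{theorem}

Thus, for $2\le N<n$, all sections are stochastically smallest under independence if and only if $N$ divides $n$. This can always be arranged by omitting fewer than $N$ observations. Part (b) shows that the ordering of means in Corollary~\ref{cor:rho}(i) cannot in general be improved to a stochastic ordering. In contrast to the tests in Corollary~\ref{cor:test}, the exact test based on $\hat R^\#_\rho$ can be biased.

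\section{Proof of Theorem~\ref{thm:main} and Theorem~\ref{thm:convex}}\label{sec:proofs}

All statistics depend only on ranks. We may therefore assume that the sample consists of points $(U_l,V_l)\in(0,1)^2$ with distribution function $C$. The lemmas cited in this section are stated and proved in Appendix~\ref{sec:app}.

\subsection{Proof of Theorem~\ref{thm:convex}}\label{sec:proofconvex}

A \emph{labelling} assigns a row and a column to each index $l\in\{1,\dots,n\}$. A configuration of points \emph{respects} a labelling if, for any two indices, a smaller row label implies a strictly smaller first coordinate and a smaller column label implies a strictly smaller second coordinate. Almost surely, the sample respects exactly one labelling with the prescribed row and column totals.

Let $Q_C(a)$ be the probability that the sample respects a given labelling which uses each cell $(i,j)$ exactly $a_{ij}$ times. By exchangeability it does not depend on the choice of the labelling, and
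\[
\P_C(T=a)=\frac{n!}{\prod_{i,j}a_{ij}!}\,Q_C(a).
\]
Under independence, $Q_\Pi(a)=\prod_im_i!\prod_jk_j!/(n!)^2$ does not depend on $a$. Hence $\Lambda_C$ is a positive constant multiple of $Q_C$.

Let $d=e_{ij}+e_{i'j'}-e_{ij'}-e_{i'j}$. Since $a\pm d\ge0$, the table $a-e_{ij}-e_{ij'}-e_{i'j}-e_{i'j'}$ is non-negative. Label the indices $5,\dots,n$ according to this table, and call the corresponding points the \emph{background}. Give the indices $1,2,3,4$ the rows $i,i,i',i'$. The three choices of columns
\[
(j,j,j',j'),\qquad(j',j',j,j),\qquad(j,j',j,j')
\]
then produce labellings with the tables $a+d$, $a-d$ and $a$, respectively.

Let $G$ be the open set of backgrounds $z=((u_l,v_l))_{l\ge5}\in((0,1)^2)^{n-4}$ which respect their own labels. For $z\in G$, a further point with row label $r$ is compatible with the first coordinates of $z$ if and only if its own first coordinate lies in
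\begin{equation}\label{eq:intervals}
I_r=\Big(\max\{u_l: l\ge5,\ \mathrm{row}(l)<r\},\ \min\{u_l: l\ge5,\ \mathrm{row}(l)>r\}\Big),
\end{equation}
where $\max\emptyset=0$ and $\min\emptyset=1$. Define intervals $J_s$ for the columns in the same way.

Call a pair $\Ic=(I,I')$ of non-empty open intervals \emph{ordered} if $\inf I\le\inf I'$ and $\sup I\le\sup I'$. The two intervals may overlap. Both endpoints in \eqref{eq:intervals} are non-decreasing in $r$, so $\Ic(z)=(I_i,I_{i'})$ and $\Jc(z)=(J_j,J_{j'})$ are ordered pairs. For ordered pairs $\Ic$ and $\Jc$ put
\[
\chi_\Ic(x_1,x_2\,|\,x_3,x_4)=\one\big\{x_1,x_2\in I,\ \ x_3,x_4\in I',\ \ \max(x_1,x_2)<\min(x_3,x_4)\big\}
\]
and
\begin{multline}\label{eq:Delta}
\Delta(\Ic,\Jc)=\E\Big[\chi_\Ic(U_1,U_2\,|\,U_3,U_4)\big\{\chi_\Jc(V_1,V_2\,|\,V_3,V_4)\\
+\chi_\Jc(V_3,V_4\,|\,V_1,V_2)-2\chi_\Jc(V_1,V_3\,|\,V_2,V_4)\big\}\Big].
\end{multline}
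Conditioning on the random background $Z$ gives
\begin{equation}\label{eq:second}
Q_C(a+d)-2Q_C(a)+Q_C(a-d)=\E\big[\one_G(Z)\,\Delta(\Ic(Z),\Jc(Z))\big].
\end{equation}
By Lemma~\ref{lem:four}, $\Delta(\Ic,\Jc)\ge0$ for all ordered pairs. This proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}

Consider the $N\times2$ table with rows $(A_i(k),m-A_i(k))$, and identify it with its first column. Its likelihood ratio is $\Lambda(a)=\P_C(A(k)=a)/\pi_k(a)$ for $a\in\Ac_k$. By a \emph{line} we mean a set of the form $\Ac_k\cap\{a+s(e_i-e_j):s\in\mathbb Z\}$ with $i\ne j$. Theorem~\ref{thm:convex} says that $\Lambda$ is convex on every line. The same is then true for its average over all permutations of the coordinates,
\[
\overline\Lambda(a)=\frac1{N!}\sum_\sigma\Lambda(a_{\sigma(1)},\dots,a_{\sigma(N)}).
\]
On a line in direction $e_i-e_j$, the function $\overline\Lambda$ is also symmetric about the midpoint, because the reflection exchanges the coordinates $i$ and $j$. It is therefore non-decreasing in $|a_i-a_j|$ along the line. By (F1), $\overline\Lambda$ is Schur-convex. Here the intermediate vectors in (F1) stay in $\Ac_k$, since they are majorized by an element of $\Ac_k$.

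The blocks have equal size, so $\pi_k$ is symmetric. As $\phi$ is symmetric and $\overline\Lambda$ has mean one under $\pi_k$, we obtain
\[
\E_C\,\phi(A(k))-\E_\Pi\,\phi(A(k))=\sum_{a\in\Ac_k}\phi(a)\big(\overline\Lambda(a)-1\big)\pi_k(a)=\Cov_{\pi_k}(\phi,\overline\Lambda).
\]
By \eqref{eq:hyper}, Lemma~\ref{lem:corr} applies with $w(j)=\binom mj$. It shows that the covariance is non-negative, which is \eqref{eq:main}. Since $\phi$ is not constant, it also shows that the covariance vanishes only if $\overline\Lambda\equiv1$. By Lemma~\ref{lem:equal} this forces $C=\Pi$.

The coupling follows from \eqref{eq:section} and (F2), applied to the sorted vectors in $\Ac_k$ under the majorization order. \hfill$\Box$

\appendix

\section{Appendix: auxiliary results and remaining proofs}\label{sec:app}

We keep the notation of Section~\ref{sec:proofs}, and $(U,V)$ denotes a point with distribution function $C$.

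\begin{lemma}\label{lem:four}
Let $\Ic=(I,I')$ and $\Jc=(J,J')$ be ordered pairs of subintervals of $(0,1)$. Put $R=(I\cup I')\times(J\cup J')$ and $p_R=\P((U,V)\in R)$. Then $\Delta(\Ic,\Jc)\ge0$. If $\Delta(\Ic,\Jc)=0$ and $p_R>0$, then for all $u\in I\cap I'$ and $v\in J\cap J'$ the events $\{U\le u\}$ and $\{V\le v\}$ are conditionally independent given $(U,V)\in R$.
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:Delta} vanishes unless all four points lie in $R$. We may therefore assume that $p_R>0$ and draw the four points from the conditional law given $R$. This divides $\Delta$ by $p_R^4$. All expectations below refer to the conditional law, which has continuous marginals.

For $x=(x_1,\dots,x_4)$ put
\[
\kappa_\Ic(x)=\chi_\Ic(x_1,x_2|x_3,x_4)+\chi_\Ic(x_3,x_4|x_1,x_2)-\chi_\Ic(x_1,x_3|x_2,x_4)-\chi_\Ic(x_2,x_4|x_1,x_3),
\]
and write $\mathbf U=(U_1,\dots,U_4)$ and $\mathbf V=(V_1,\dots,V_4)$. The kernel $\kappa_\Jc$ is invariant under the permutation $(1\,3)(2\,4)$ of the indices and changes sign under $(2\,3)$. Hence the four terms of $\kappa_\Ic$ contribute equally to $\E[\kappa_\Ic(\mathbf U)\kappa_\Jc(\mathbf V)]$. Moreover, $(1\,2)(3\,4)$ fixes the first term of $\kappa_\Ic$ and exchanges the last two terms of $\kappa_\Jc$. It follows that
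\begin{equation}\label{eq:sym}
\E[\kappa_\Ic(\mathbf U)\kappa_\Jc(\mathbf V)]=4\Delta(\Ic,\Jc)/p_R^4 .
\end{equation}

Let $\kappa$ be the kernel of the pair $(\R,\R)$. It equals $1$, $-1$ or $0$ according to whether the partition in (F3) is $12|34$, $13|24$ or $14|23$. Suppose that, for some law with continuous marginals, the two partitions in (F3) coincide with probability $\theta$. By exchangeability, each of the three coinciding outcomes has probability $\theta/3$, and each of the other six has probability $(1-\theta)/6$. For this law, therefore,
\begin{equation}\label{eq:tau}
\E[\kappa(X_1,\dots,X_4)\kappa(Y_1,\dots,Y_4)]=\tfrac23\theta-\tfrac13(1-\theta)=\tau^*(X,Y).
\end{equation}

We now construct a law for which \eqref{eq:sym} and \eqref{eq:tau} agree. Since $\Ic$ is ordered, the sets $I\setminus I'$, $I\cap I'$ and $I'\setminus I$ lie in this order from left to right. Some of them may be empty. Let $\xi$ and $\zeta$ be uniform on $(0,1)$, independent of each other and of $(U,V)$, and put
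\[
U^*=\begin{cases}\xi-1,&U\in I\setminus I',\\ U,&U\in I\cap I',\\ \xi+1,&U\in I'\setminus I.\end{cases}
\]
Define $V^*$ from $V$, $\Jc$ and $\zeta$ in the same way. The pair $(U^*,V^*)$ has continuous marginals. Apply this construction independently to the four points. We claim that
\begin{equation}\label{eq:claim}
\E[\kappa(\mathbf U^*)\mid\mathbf U,\mathbf V]=\kappa_\Ic(\mathbf U)\qquad\text{almost surely.}
\end{equation}

Suppose first that one of the sets $I\setminus I'$ and $I'\setminus I$ contains at least three of the $U_l$. Then $\kappa_\Ic(\mathbf U)=0$, because each of its terms requires two points in $I$ and two in $I'$. The points in that set are put in uniformly random order, so the three partitions are equally likely for $\mathbf U^*$. The left-hand side of \eqref{eq:claim} is thus zero as well.

Otherwise, each of the two sets contains at most two of the $U_l$. Then the two smallest of the $U_l$ lie in $I$ and the two largest lie in $I'$, so $\kappa_\Ic(\mathbf U)=\kappa(\mathbf U)$. The randomisation can only interchange the two smallest points or the two largest points, so $\kappa(\mathbf U^*)=\kappa(\mathbf U)$. This proves \eqref{eq:claim}.

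The same identity holds in the second coordinate, and $\mathbf U^*$ and $\mathbf V^*$ are conditionally independent given $(\mathbf U,\mathbf V)$. Together with \eqref{eq:sym} and \eqref{eq:tau} this gives
\[
\Delta(\Ic,\Jc)=\tfrac14\,p_R^4\,\tau^*(U^*,V^*).
\]
By (F3), the right-hand side is non-negative and vanishes only if $U^*$ and $V^*$ are independent. Finally, $\{U^*\le u\}=\{U\le u\}$ for $u\in I\cap I'$, and $\{V^*\le v\}=\{V\le v\}$ for $v\in J\cap J'$.
\end{proof}

Let $w$ be a log-concave sequence which is positive on $\{0,\dots,m\}$ and zero elsewhere. For $N\ge1$ and $0\le k\le mN$, let $\pi^w_{N,k}$ be the law on $\{a\in\{0,\dots,m\}^N:\sum_ia_i=k\}$ with weights proportional to $\prod_iw(a_i)$. The next lemma is a correlation inequality of the kind that underlies \cite{CS87}. We claim no novelty for it, and give a proof because we need strict inequality.

\begin{lemma}\label{lem:corr}
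Any two Schur-convex functions $\phi$ and $\psi$ on the support of $\pi^w_{N,k}$ have non-negative covariance under $\pi^w_{N,k}$. The covariance is positive if neither function is constant.
\end{lemma}

\begin{proof}
We use the following discrete form of the theorem of \cite{Efr65}:
\begin{equation}\label{eq:efron}
\text{$B\sim\pi^w_{N,k-1}$ and $B'\sim\pi^w_{N,k}$ can be coupled so that $B'-B$ is a unit vector.}
\end{equation}
To recall the argument, $B_1'$ has weights $w(j)W(k-j)$, where the $(N-1)$-fold convolution $W$ of $w$ is log-concave. Comparing likelihood ratios gives $B_1\le B_1'\le B_1+1$ in the stochastic order, so the quantile coupling has $B'_1-B_1\in\{0,1\}$. If the difference is $1$, take the other coordinates equal. If it is $0$, use induction on $N$.

We prove the lemma by induction on $N$ as well, for all $w$ and $k$ simultaneously. If $N=1$ or $k=0$, the support is a single point. Let $N\ge2$, $k\ge1$ and $A\sim\pi^w_{N,k}$. The largest entry of $A$ ranges from $M_0=\lceil k/N\rceil$ to $M_1=\min(m,k)$. Put $\Theta=\max_i(A_i+\xi_i)$, where the $\xi_i$ are independent uniform variables on $(0,1)$, independent of $A$.

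Condition on $\Theta=M+t$ with an integer $M\in[M_0,M_1]$ and $t\in(0,1)$. Up to a permutation, $A$ is then equal to $(M,A')$, where
\[
A'\sim\pi^{w_{M,t}}_{N-1,k-M},\qquad w_{M,t}(j)=w(j)\big(\one\{j<M\}+t\,\one\{j=M\}\big).
\]
The sequence $w_{M,t}$ is log-concave, and $\phi(M,\cdot)$ and $\psi(M,\cdot)$ are Schur-convex. By the induction hypothesis $\Cov(\phi,\psi\mid\Theta)\ge0$, so
\begin{equation}\label{eq:total}
\Cov(\phi,\psi)\ge\Cov\big(\E[\phi\mid\Theta],\E[\psi\mid\Theta]\big).
\end{equation}

Write $\phi_M(t)=\E[\phi\mid\Theta=M+t]$. Differentiation gives
\[
t\,\phi_M'(t)=\Cov\Big(\phi(M,A'),\ \sum_i\one\{A'_i=M\}\Big).
\]
The function $j\mapsto\one\{j=M\}$ is convex on $\{0,\dots,M\}$, so the sum is Schur-convex. The induction hypothesis yields $\phi_M'\ge0$.

Next let $M_0\le M<M_1$ and $\tilde w=w_{M,1}$. Then $\phi_M(1-)=\E\phi(M,B')$ and $\phi_{M+1}(0+)=\E\phi(M+1,B)$, where $B'\sim\pi^{\tilde w}_{N-1,k-M}$ and $B\sim\pi^{\tilde w}_{N-1,k-M-1}$. Under the coupling \eqref{eq:efron}, the vector $(M+1,B)$ arises from $(M,B')$ by moving one unit to a largest entry. It therefore majorizes $(M,B')$, and $\phi_M(1-)\le\phi_{M+1}(0+)$.

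Thus $\E[\phi\mid\Theta]=f(\Theta)$ and $\E[\psi\mid\Theta]=g(\Theta)$ with non-decreasing $f$ and $g$. For an independent copy $\Theta'$ of $\Theta$, the right-hand side of \eqref{eq:total} equals
\begin{equation}\label{eq:cheb}
\tfrac12\,\E\big[(f(\Theta)-f(\Theta'))(g(\Theta)-g(\Theta'))\big]\ge0 .
\end{equation}

It remains to prove strictness. As $t\downarrow0$, the law of $A$ given $\Theta=M_0+t$ concentrates on those vectors in $\{0,\dots,M_0\}^N$ with total $k$ which have the fewest entries equal to $M_0$. These are the vectors with all entries in $\{M_0-1,M_0\}$, and every vector in the support majorizes them. Hence $\phi_{M_0}(0+)=\min\phi$. If $\phi$ is not constant, this is less than $\E\phi$, so $f(\Theta)$ is not almost surely constant. The same applies to $g$. The integrand in \eqref{eq:cheb} is then positive whenever $\Theta$ and $\Theta'$ are sufficiently close to opposite ends of $(M_0,M_1+1)$, which happens with positive probability.
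\end{proof}

\begin{lemma}\label{lem:equal}
Let $n=mN$ with $m,N\ge2$, and let $2\le k\le n-2$. If $\overline\Lambda\equiv1$ on $\Ac_k$, then $C=\Pi$.
\end{lemma}

\begin{proof}
The second differences of $\Lambda$ along lines are non-negative, and their averages over permutations vanish. Hence $\Lambda$ is affine on every line, and the right-hand side of \eqref{eq:second} is always zero.

Let $\Sigma$ be the part of the support of $(U,V)$ which lies in $(0,1)^2$. Since the marginals are uniform, $\Delta$ is a continuous function of the endpoints of its intervals. Thus $z\mapsto\Delta(\Ic(z),\Jc(z))$ is continuous and non-negative on the open set $G$. For every background labelling in Section~\ref{sec:proofconvex} we conclude that
\begin{equation}\label{eq:zero}
\Delta(\Ic(z),\Jc(z))=0\qquad\text{for all }z\in G\cap\Sigma^{n-4}.
\end{equation}
Note that points of $z$ with the same label are allowed to coincide.

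We need three definitions.
\begin{itemize}
\item An entry of $a\in\Ac_k$ is \emph{interior} if it lies in $\{1,\dots,m-1\}$. Since $2\le k\le n-2$, for any two positions there is a vector in $\Ac_k$ with interior entries at both.
\item An interval $(x,x')$ is \emph{$v$-mixed} if $0<C(x',v)-C(x,v)<x'-x$. Equivalently, $\Sigma$ meets both $(x,x')\times(0,v)$ and $(x,x')\times(v,1)$.
\item A grid, consisting of points $0=x_0<\dots<x_N=1$ and a level $v\in(0,1)$, \emph{carries} $a\in\Ac_k$ if $\Sigma$ meets $(x_{r-1},x_r)\times(0,v)$ whenever $a_r>0$ and meets $(x_{r-1},x_r)\times(v,1)$ whenever $a_r<m$.
\end{itemize}
If $\Lambda(a)>0$, then some grid carries $a$. Indeed, there is a sample in $\Sigma$ without ties for which $A(k)=a$, and we can cut between its order statistics.

\smallskip
\emph{Step 1. If a grid carries $a$, and $a_i$ and $a_{i+1}$ are interior, then $C(\cdot,v)$ is affine on $[x_{i-1},x_{i+1}]$ with slope in $(0,1)$.}

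Consider the background labelling for the move in the rows $i$ and $i+1$ at $a$. Choose the background points of all other rows in $\Sigma$, each in the grid cell given by its label. This fixes $\alpha=\inf I_i\le x_{i-1}$ and $\beta=\sup I_{i+1}\ge x_{i+1}$. Let $O$ be the set of all $u\in(\alpha,\beta)$ such that $(\alpha,u)$ and $(u,\beta)$ are both $v$-mixed. It is open and contains $x_i$.

For $u\in O$ we can complete the background with points of $\Sigma$. We place those of row $i$ over $(\alpha,u)$ and those of row $i+1$ over $(u,\beta)$, below or above $v$ according to their column. The resulting $z$ lies in $G\cap\Sigma^{n-4}$. It satisfies $u\in I_i\cap I_{i+1}$ and $v\in J_1\cap J_2$, and the set $R$ in Lemma~\ref{lem:four} is $(\alpha,\beta)\times(0,1)$. By \eqref{eq:zero} and Lemma~\ref{lem:four},
\begin{equation}\label{eq:affine}
C(u,v)-C(\alpha,v)=\theta\,(u-\alpha),\qquad\text{where }\theta=\frac{C(\beta,v)-C(\alpha,v)}{\beta-\alpha}\in(0,1).
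\end{equation}
Conversely, every $u\in(\alpha,\beta)$ which satisfies \eqref{eq:affine} belongs to $O$. So $O$ is also closed in $(\alpha,\beta)$. Hence $O=(\alpha,\beta)$, which proves Step 1.

\smallskip
\emph{Step 2. Some $a$ with $\Lambda(a)>0$ has two adjacent interior entries.}

It suffices to find $a$ and $i$ with
\begin{equation}\label{eq:adjacent}
\Lambda(a)>0\qquad\text{and}\qquad2\le a_i+a_{i+1}\le2m-2 .
\end{equation}
Indeed, the line through $a$ in direction $e_i-e_{i+1}$ then contains a point other than its endpoints. At such a point both entries are interior, and the non-negative affine function $\Lambda$ is positive.

Suppose that \eqref{eq:adjacent} never holds. Since $\overline\Lambda\equiv1$, there is a vector $a$ with $\Lambda(a)>0$ and at least two interior entries. Choose such entries at positions $i<j$ with no interior entry in between. Since \eqref{eq:adjacent} fails, $j>i+1$, and the entries in between are either all $0$ or all $m$. For the same reason, $a_i=a_j=1$ in the first case and $a_i=a_j=m-1$ in the second. As $\Lambda$ is affine on lines, it is positive at one of the vectors $a\pm(e_i-e_j)$. That vector has adjacent entries $2$ and $0$ in the first case, and $m-2$ and $m$ in the second. It thus satisfies \eqref{eq:adjacent}, which is a contradiction.

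\smallskip
\emph{Step 3.} Let $D$ be the set of all $v\in(0,1)$ for which there are points $0=x_0<\dots<x_N=1$ such that every $(x_{r-1},x_r)$ is $v$-mixed. The set $D$ is open because $C$ is continuous. By Steps 1 and 2, for some $v$ the function $C(\cdot,v)$ has a constant slope in $(0,1)$ on some interval. Placing $x_1,\dots,x_{N-1}$ inside this interval shows that $D$ is not empty.

If $v\in D$, the corresponding grid carries every $a\in\Ac_k$. By Step 1, $C(\cdot,v)$ is affine on each of the overlapping intervals $[x_{i-1},x_{i+1}]$, $1\le i<N$. Hence $C(u,v)=uv$ for all $u$. Conversely, this identity implies $v\in D$. So $D$ is also closed in $(0,1)$, and therefore $D=(0,1)$ and $C=\Pi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rho}]
The function $\Gamma(a)=\sum_{i<j}|a_i-a_j|=\sum_i(N+1-2i)a_{[i]}$ is Schur-convex. By \eqref{eq:section},
\[
\int_0^1\widehat{C^{\#\uparrow}}\Big(t,\frac kn\Big)\mathrm dt=\frac1n\sum_{i=1}^N\Big(1-\frac{2i-1}{2N}\Big)A_{[i]}(k)=\frac k{2n}+\frac{\Gamma(A(k))}{2nN}.
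\]
The estimator is linear in $v$ between grid points, and $\Gamma(A(0))=\Gamma(A(n))=0$. Therefore
\begin{equation}\label{eq:gini}
\hat R^\#_\rho=\frac1n\sum_{k=1}^n\frac6{nN}\,\Gamma(A(k)).
\end{equation}
The function $\Gamma$ is not constant on $\Ac_2$. Hence Theorem~\ref{thm:main} gives (i), once we have shown that $\E_\Pi\hat R^\#_\rho=b_{m,N}$.

Let $r_1<\dots<r_{2m}$ be the $Y$-ranks in the first two blocks, and put $S_j=A_1(r_j)-A_2(r_j)$. Under $\Pi$, the ranks form a uniform random subset of $\{1,\dots,n\}$, so $\E(r_{j+1}-r_j)=(n+1)/(2m+1)$. Independently of them, $S$ is uniform on the $\binom{2m}m$ simple walks of length $2m$ from $0$ to $0$. Thus
\[
\E_\Pi\hat R^\#_\rho=\frac6{n^2N}\binom N2\frac{n+1}{2m+1}\,\frac{s_m}{\binom{2m}m},
\]
where $s_m$ is the sum of $\sum_j|S_j|$ over all these walks.

To compute $s_m$, let $c(z)=1+zc(z)^2$ be the Catalan generating function and put $y=zc(z)^2$, so that $z=y/(1+y)^2$. Recall that $\sum_l\binom{2l+h}lz^l=c(z)^h/\sqrt{1-4z}$ for $h\ge0$. Cutting a walk at a time when it is at height $h$ gives
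\[
\sum_ms_mz^m=\sum_{h\in\mathbb Z}\frac{|h|\,y^{|h|}}{1-4z}=\frac{2y}{(1-y)^2(1-4z)}=\frac{2z}{(1-4z)^2}.
\]
Hence $s_m=m4^m/2$, which yields $\E_\Pi\hat R^\#_\rho=b_{m,N}$.

For the tail bounds, let $\phi$ be a Schur-convex function on $\Ac_k$ which changes by at most $\delta$ when one unit is moved between two coordinates. Under $\Pi$, the $X$-ranks of the $k$ observations with the smallest $Y$-values form a uniform random $k$-subset. Reveal the elements of this set or of its complement, whichever is smaller, one at a time in random order. This gives a Doob martingale for $\phi(A(k))$ with at most $n/2$ steps. Transposing two candidates for the next element changes the final set by at most one exchange. So each martingale difference has conditional range at most $\delta$, and Hoeffding's lemma applies. For $\lambda\ge0$ the function $-e^{-\lambda\phi}$ is Schur-convex, and Theorem~\ref{thm:main} transfers the bound to $C$:
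\begin{equation}\label{eq:mgf}
\E_C\,e^{-\lambda(\phi-\E_\Pi\phi)}\le\E_\Pi\,e^{-\lambda(\phi-\E_\Pi\phi)}\le\exp(\lambda^2n\delta^2/16).
\end{equation}
By Markov's inequality, \eqref{eq:mgf} gives the lower tail bound $\exp\{-4x^2/(n\delta^2)\}$.

Each function $6\Gamma/(nN)$ in \eqref{eq:gini} satisfies \eqref{eq:mgf} with $\delta=12/n$. By Jensen's inequality their average obeys the same bound, and (ii) follows. Each grid value \eqref{eq:section} is Schur-convex and satisfies \eqref{eq:mgf} with $\delta=1/n$. The functions in (iii) are bilinear between grid points. Hence (iii) follows from Theorem~\ref{thm:main} and a union bound over at most $nN$ points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In both parts we use densities $1+\varepsilon g(u)h(v)$, where $g$ and $h$ are bounded and integrate to zero. For small $\varepsilon$ these are copula densities, and an event $E$ has probability
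\begin{equation}\label{eq:perturb}
\P_\varepsilon(E)=\E_\Pi\Big[\one_E\prod_{l=1}^n\big(1+\varepsilon g(U_l)h(V_l)\big)\Big].
\end{equation}

(a) The blocks have the sizes $\lceil in/N\rceil-\lceil(i-1)n/N\rceil$, which are not all equal. Let $m(r)$ be the size of the block containing the $X$-rank $r$, and put $\bar m=n^{-1}\sum_rm(r)$. We have $\widehat{C^\uparrow}(1/N,2/n)=(1+\one_E)/n$, where $E$ is the event that the two smallest $Y$-values belong to the same block.

The densities of the $n$ uniform order statistics are linearly independent polynomials with average $1$. Hence there are polynomials $g$ and $h$ with
\[
\E g(U_{(r)})=\bar m-m(r),\qquad\E h(V_{(s)})=\one\{s=1\}-1/n
\]
for all $r$ and $s$, and both integrate to zero. Let $\sigma$ map the $X$-ranks to the $Y$-ranks. Under $\Pi$ it is independent of the order statistics, and $\P_\Pi(E,\sigma(r)=1)=(m(r)-1)/(n(n-1))$. By \eqref{eq:perturb},
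\[
\frac{\mathrm d}{\mathrm d\varepsilon}\P_\varepsilon(E)\Big|_{\varepsilon=0}=\sum_{r=1}^n(\bar m-m(r))\Big\{\frac{m(r)-1}{n(n-1)}-\frac{\P_\Pi(E)}n\Big\}=-\sum_{r=1}^n\frac{(m(r)-\bar m)^2}{n(n-1)}<0 .
\]

(b) Put $D_k=|A_1(k)-A_2(k)|$. By \eqref{eq:gini}, $\hat R^\#_\rho=(2+D_2+D_3+D_4)/12$. The possible values of $(D_2,D_3,D_4)$ are $(0,1,0)$, $(2,1,0)$, $(0,1,2)$, $(2,1,2)$ and $(2,3,2)$. Hence
\[
E=\{\hat R^\#_\rho\ge7/12\}=\{D_2=D_4=2\}.
\]
This is the event that the two smallest $Y$-values lie in one block and the two largest in the other. Under $\Pi$ it has probability $4/20$, also conditionally on $V_1,\dots,V_6$.

Take $g(u)=2u-1$. Reflecting all $U_l$ preserves $E$ and changes the sign of $g$, so the linear term in \eqref{eq:perturb} vanishes. Let $\eta_l=\pm1$ indicate the block of observation $l$. From $\E[U_{(r)}U_{(s)}]=r(s+1)/56$ for $r<s$ we find that $\E[g(U_1)g(U_2)\mid\eta]$ equals $-1/7$ if $\eta_1\ne\eta_2$ and $3/14$ otherwise. That is, it equals $(5\eta_1\eta_2+1)/28$. The constant term contributes nothing, since $h$ has mean zero. The coefficient of $\varepsilon^2$ in \eqref{eq:perturb} is therefore
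\[
\binom62\cdot\frac5{28}\cdot\frac15\ \E_\Pi\big[h(V_1)h(V_2)K\big],\qquad K=\E_\Pi[\eta_1\eta_2\mid E,V_1,\dots,V_6].
\]
Here $K=1$ if the ranks of $V_1,V_2$ are $\{1,2\}$ or $\{5,6\}$. We have $K=-1$ if they are $\{3,4\}$, or if one lies in $\{1,2\}$ and the other in $\{5,6\}$. In all other cases $K=0$.

Let $W_1<\dots<W_4$ be the order statistics of $V_3,\dots,V_6$, and put $H(v)=\int_0^vh$ and $H_j=H(W_j)$. Integrating over $V_1$ and $V_2$ gives
\begin{align*}
\E_\Pi\big[h(V_1)h(V_2)K\big]&=\E\big[H_1^2+H_4^2-(H_3-H_2)^2+2H_2H_3\big]\\
&=\E\big[H_1^2-H_2^2-H_3^2+H_4^2\big]+4\,\E[H_2H_3].
\end{align*}
Choose $H(v)=\omega((v-1/2)/\delta)$, where $\omega\ne0$ is smooth with support in $[-1,1]$ and $\delta<1/2$. At $1/2$ the densities of $W_1,\dots,W_4$ take the values $1/2,3/2,3/2,1/2$, and $(W_2,W_3)$ has a bounded density. The last display therefore equals $-2\delta\int\omega^2+O(\delta^2)$, which is negative for small $\delta$. Fix such a $\delta$. Then $\P_\varepsilon(E)<1/5$ for all sufficiently small $\varepsilon>0$.
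\end{proof}

\end{document}
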